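# Parameter-Transfer Learning with Heterogeneous Links: Statistical and Low-Degree Thresholds for Gaussian Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study what a target model can gain from sources that share its parametric component but have their own nonparametric components. The covariates are $p$-dimensional standard Gaussian, and all responses depend on the same fixed number of linear indices. The source links are drawn independently from any fixed population under which no index is redundant. Let $N_1$ and $N_2$ be the $\ell_1$ and $\ell_2$ norms of the vector of source sample sizes. If no source dominates and $N_1\gtrsim p$, exhaustive search estimates the index space with squared error $O_P(p/N_1)$, even with two observations per source.

We then attach two exponents $k(T)\le \bar k(T)$ to each proper subspace $T$ of the index space. For sources above a fixed size, a polynomial-time procedure attains the same rate if every $T$ also satisfies $N_1\gtrsim p^{\bar k(T)/2}$ or $N_2\gtrsim p^{k(T)/2}$. If both inequalities fail by a power of $p$ for some $T$, and the target sample is similarly small, low-degree polynomial predictors learn nothing outside $T$. For such predictors, $M$ heterogeneous sources can be worth only $\sqrt M$ homogeneous ones. We also give a regime in which our procedure is consistent while every weighted average of equivariant local estimates fails.

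**Keywords:** heterogeneity, low-degree polynomials, multi-index model, prediction, transfer learning

## 1. Introduction

Transfer learning is most valuable when each data set is too small to be useful alone. Related studies may agree on which combinations of covariates matter and still disagree on how the response depends on them. A semiparametric model expresses this by sharing a parameter across data sets and leaving the rest unrestricted.

Hu and Zhang (2023) develop this idea for additive partially linear models. Each source reports an estimate of the linear coefficient, and the target averages the estimates with cross-validated weights. They name single-index models, their generalized versions and high-dimensional settings as open directions. Two premises of their approach become real questions there. Does it cost anything to let the nonparametric components differ? Is it enough to transfer parameter estimates?

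Much of the recent theory concerns bias in the shared parameter (Li et al., 2022; Chakraborty and Maity, 2026; Wang and Lin, 2026), and Tian (2026) studies transfer for sparse single-index models. A second line of work learns a shared subspace. Tripuraneni et al. (2020) give statistical guarantees for empirical risk minimization with nonlinear links. Efficient moment methods are known for linear links and links with a first-order signal (Kong et al., 2020; Tripuraneni et al., 2021; Duchi et al., 2022; Niu et al., 2024). Wang et al. (2026) study which sources to retain, and Collins et al. (2024) analyze neural networks on classification tasks with shared features.

For a *single* Gaussian index model, the sample size needed by efficient methods is understood for every link. It has order $p^{1\vee k/2}$, where $k$ is the generative exponent or generative leap, with matching lower bounds for restricted classes of algorithms (Damian et al., 2024, 2025). We are not aware of a corresponding characterization for many sources with different unknown links. Merging the sources does not provide one, because their signals may cancel.

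The contributions of this work are as follows.

- We show that heterogeneous links do not prevent estimation at the pooled rate. Under the conditions in the abstract, two observations per source suffice, with no smoothness assumption.
- For every such population of links, we identify a threshold above which a polynomial-time procedure attains that rate without knowing the links. The sufficient condition has no logarithmic factor.
- Below the threshold, and for a small target sample, we bound the out-of-sample prediction risk of all low-degree polynomials from below. This is a theorem about that class, and only evidence about general polynomial-time algorithms.
- We show without any computational restriction that averaging equivariant local estimates can fail completely, even with oracle weights.

The procedure combines known ingredients. Kernel-weighted Hermite statistics and sequential conditioning come from Damian et al. (2025). Pairing observations within a source appears in Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024). The last step uses an identity of Blanchard et al. (2006). The factor $\sqrt M$ has an analogue in tensor unfolding (Montanari and Richard, 2014).

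Section 2 gives the model and the procedure. Section 3 states the theory, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Parameter-Transfer Approach

### 2.1 Model Framework

A *link* is a probability law $Q$ of a pair $(t,u)\in\mathbb R^r\times\mathbb R^q$ with $t\sim N(0,I_r)$. The vector $u=(y,z)$ holds the response and any further covariates. A *frame* is a matrix with orthonormal columns.

The source links $Q_1,\dots,Q_M$ are independent draws from a population $\mathcal P$, and the target link $Q_0$ is fixed. Given the links, all observations are independent. Data set $m$ contains $n_m$ copies of $(x,u)$, where

$$x=\Theta t+(I_p-\Theta\Theta^\top)g,\qquad (t,u)\sim Q_m. \tag{1}$$

Here $\Theta$ is an unknown $p\times r$ frame, and $g\sim N(0,I_p)$ is independent of $(t,u)$. Thus $x$ is standard Gaussian, and $u$ depends on $x$ only through $\Theta^\top x$. An example is $y=f_m(\Theta^\top x,z)+\varepsilon$ with $(z,\varepsilon)$ independent of $x$. We hold $r$, $q$ and $\mathcal P$ fixed, and write

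$$N_1=\sum_{m=1}^M n_m,\qquad N_2=\Big(\sum_{m=1}^M n_m^2\Big)^{1/2}.$$

Let $H_j(x)=(j!)^{-1/2}E_g(x+\mathrm ig)^{\otimes j}$ be the normalized Hermite tensor, with $g$ standard Gaussian in the space containing $x$.

Let $T$ be a proper subspace of $\mathbb R^r$, possibly $\{0\}$. It represents the indices already learned. Write $t_T$ and $t_\perp$ for the projections of $t$ on $T$ and $T^\perp$. Put $w=(t_T,u)$, and let $Q_T$ be the law of $w$ under $Q$. With $Q\sim\mathcal P$ and $(t,u)\sim Q$, define

$$\begin{aligned}
k(T)&=\min\{j\ge1:\ E[H_j(t_\perp)\mid w,Q]\ne0\},\\
\bar k(T)&=\min\{j\ge1:\ E[H_j(t_\perp)\mid w,Q_T]\ne0\}.
\end{aligned} \tag{2}$$

Here "$\ne0$" means not almost surely zero, and $\min\emptyset=\infty$.

The *within exponent* $k(T)$ is the lowest order at which a source carries a signal about the remaining indices. The *pooled exponent* $\bar k(T)$ is the lowest order that survives averaging over sources that look alike given $T$. By the tower property, $k(T)\le\bar k(T)$. When $\mathcal P$ is a point mass, both reduce to the exponent of Damian et al. (2025).

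### 2.2 Transfer Prediction Procedure

Let $\kappa(w,w^*)=\exp(-|w-w^*|^2/2)$. A *spectral step* takes a frame $V$, a batch of sources, an order $k$, a rank and a mode. Replace each observation by the projection $\tilde x$ of $x$ on $V^\perp$ and the label $(V^\top x,u)$. Then form units and groups as follows.

- **Within mode.** Each observation is a unit and each source is a group. If $k=1$, cut each source into disjoint pairs and make each pair a group.
- **Across mode**, with block length $\ell$ and $k\ge2$. Cut each source into blocks of $\ell$ observations. A block is a unit, carrying the $\tilde x$ of its first observation and all $\ell$ labels. All units of the batch form one group.

Split group $a$ into halves $I_a,I_a^*$ of size $\nu_a$. Each source contributes equally to the two halves, and leftovers are discarded. Let $\phi(\tilde x)$ be $H_k(\tilde x)$ arranged as a matrix whose rows correspond to the first tensor index. With $w_i$ the label of unit $i$, set

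$$\widehat U=\frac1S\sum_a\sum_{i\in I_a}\sum_{j\in I_a^*}\kappa(w_i,w_j)\,\phi(\tilde x_i)\phi(\tilde x_j)^\top,\qquad S=\sum_a\nu_a^2. \tag{3}$$

The step appends to $V$ the leading eigenvectors in $V^\perp$ of the symmetric part of $\widehat U$, as many as the rank specifies.

For a $p\times r$ frame $V$ and two observations from the same source, define

$$Z(V)=\Big[(x-\nabla_x)(x^*-\nabla_{x^*})^\top\kappa\big((V^\top x,u),(V^\top x^*,u^*)\big)\Big]V. \tag{4}$$

Let $\widehat Z(V)$ be its average over a batch, using $\lfloor n_m/2\rfloor$ disjoint pairs from source $m$.

**Algorithm 1**

*Input:* the samples, the index dimension $r$ and an integer $K$.

1. Sort the sources by size and deal them in turn into $r+2$ batches.
2. List all sequences of spectral steps with $k,\ell\le K$ and positive ranks summing to $r$. Run each feasible sequence from the empty frame, using batch $j$ for step $j$. Call the resulting set of frames $\mathcal V$.
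3. On batch $r+1$, select the $V\in\mathcal V$ that maximizes the smallest eigenvalue of the symmetric part of $V^\top\widehat Z(V)$.
4. On batch $r+2$, compute $\widehat Z(V)$. Let $\widehat\Theta$ be a $p\times r$ frame whose span contains its columns.
5. On the target sample, regress $y$ nonparametrically on $\widehat\Theta^\top x$.

**Remark 1** For fixed $r$ and $K$, Steps 1–4 take time polynomial in $p$ and $N_1$. In the within mode and in Steps 3 and 4, a source only reports matrices computed from its own data. The across mode pairs observations from different sources.

## 3. Theoretical Properties

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 3.1 The Pooled Rate under Heterogeneous Links

The constant $C$ below is specified in the theorems.

**Condition 1** $k(T)<\infty$ for every proper subspace $T$.

**Condition 2** $p\ge2r$, $N_1\ge Cp$, and $2\le n_m\le N_2/C$ for $m=1,\dots,M$.

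**Condition 3** Every proper subspace $T$ satisfies at least one of the following:

(a) $N_2\ge Cp^{k(T)/2}$;

(b) $N_1\ge Cp^{\bar k(T)/2}$ and $\min_{m\ge1} n_m\ge2K$.

By completeness of the Hermite polynomials, $k(T)=\infty$ means that $t_\perp$ is independent of $(t_T,u)$ for almost every link. Condition 1 therefore says only that no index is redundant for the population. An individual source may use few of the indices, or none. Condition 2 prevents one source from dominating. Condition 3 is the computational requirement.

**Theorem 1** *Assume Condition 1. There is $K_0=K_0(\mathcal P)$ such that, for every $K\ge K_0$ and $\eta\in(0,1)$, some $C=C(\mathcal P,K,\eta)$ has the following property. Under Conditions 2 and 3, for every $\Theta$, Algorithm 1 satisfies*

$$\|\widehat\Theta\widehat\Theta^\top-\Theta\Theta^\top\|_F^2\le \frac{Cp}{N_1} \tag{5}$$

*with probability at least $1-\eta$.*

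To see what this gives the target, suppose that $f_0(t)=E_{Q_0}(y\mid t)$ is $L$-Lipschitz. Given $\widehat\Theta$, the function $\bar f(v)=E\{f_0(\Theta^\top x)\mid\widehat\Theta^\top x=v\}$ is also $L$-Lipschitz. On the event (5),

$$E\{f_0(\Theta^\top x)-\bar f(\widehat\Theta^\top x)\}^2\le L^2\|(I-\widehat\Theta\widehat\Theta^\top)\Theta\|_F^2\le CL^2p/N_1.$$

The prediction risk of Step 5 is this term plus the risk of an $r$-dimensional Lipschitz regression. The target sample size needed for that regression does not involve $p$.

**Theorem 2** *(i) Replace $\mathcal V$ in Algorithm 1 by a minimal $1/K$-net of the $p\times r$ frames in Frobenius norm. Then Theorem 1 holds without Condition 3.*

*(ii) If $\Theta$ is uniformly distributed and $N=N_1+n_0<p$, every frame-valued estimator satisfies $E\|\widehat\Theta^\top\Theta\|_F^2\le rN/p+r^2/(p-N)$.*

The statistical threshold is thus of order $p$ observations in total, whatever the exponents are.

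### 3.2 A Matching Bound for Low-Degree Predictors

A statistic has *degree $D$* if it is a polynomial of degree at most $D$ in the training covariates $x$. Its coefficients may be arbitrary measurable functions of all the vectors $u$ and of a new covariate $x_{\rm new}\sim N(0,I_p)$. Such statistics are a standard proxy for efficient algorithms, including spectral methods (Kunisky et al., 2019; Schramm and Wein, 2022).

Fix a proper subspace $T$. Let the restriction of $\Theta$ to $T$ be fixed and known, and let the rest of $\Theta$ be uniformly distributed. Let $k_0$ be the exponent $k(T)$ of the point mass at $Q_0$. We use the convention $b^\infty=0$ for $b<1$.

**Theorem 3** *There is a constant $A=A(r)$ with the following property. Let $D\ge1$, $1\le B\le p/4$ and $b=(B/p)^{1/2}$, and suppose that*

$$N_1b^{\bar k(T)}\le1,\qquad N_2b^{k(T)}\le1,\qquad n_0b^{k_0}\le1. \tag{6}$$

*Put $\gamma=1-A(D^2/B)^{1/4}$. For every square-integrable $f_0$, every predictor $F$ of degree $D$ satisfies*

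$$E\{F-f_0(\Theta^\top x_{\rm new})\}^2\ge\gamma\,E\operatorname{var}\{f_0(t)\mid t_T\}.$$

*Every matrix-valued statistic $F$ of degree $D$ satisfies $E\|F-\Theta\Theta^\top\|_F^2\ge\gamma\,(r-\dim T)$.*

Procedures that use only the known part of $\Theta$ achieve these risks with $\gamma=1$. The theorem allows $F$ to depend on $\mathcal P$, $Q_0$ and $f_0$. Its proof also allows the coefficients to depend arbitrarily on the observed values of $t_T$, as those of (3) do when $V$ spans $\Theta T$.

**Corollary 4** *Assume Condition 1, fix $T$ and $Q_0$, and let $p\to\infty$. If the ratios $N_1/p^{\bar k(T)/2}$, $N_2/p^{k(T)/2}$ and $n_0/p^{k_0/2}$ tend to zero, Theorem 3 holds with $\gamma\to1$ for every fixed $D$. If they are $O(p^{-c})$ for some $c>0$, the same is true for $D\le p^{c'}$ with some $c'>0$.*

For sources of equal size $n\ge2K$, Theorems 1–3 identify the critical number of sources as

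$$\max\Big\{1,\ \frac pn,\ \sup_T\min\Big(\frac{p^{\bar k(T)/2}}{n},\ \frac{p^{k(T)}}{n^2}\Big)\Big\}. \tag{7}$$

A constant multiple of (7) suffices in polynomial time. For a small target sample, the second term is necessary for all estimators, and the third is necessary in the sense of Corollary 4. The restriction to low degree matters: lattice algorithms can beat such bounds for certain noiseless links (Song et al., 2021).

### 3.3 Uninformative Sources

The within-source statistic tolerates sources that do not follow (1). In this subsection, each source is an i.i.d. sample with $x\sim N(0,I_p)$ and an arbitrary fixed conditional law of $u$. For $m$ in an unknown set $\mathcal I$, the vector $u$ depends on $x$ only through $t=\theta^\top x$, where $|\theta|=1$.

Fix $k\ge2$ and put $\nu_m=\lfloor n_m/2\rfloor$. Define

$$\lambda_m=E\{\kappa(u,u^*)H_k(t)H_k(t^*)\},\qquad \alpha=S^{-1}\sum_{m\in\mathcal I}\nu_m^2\lambda_m,$$

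where the two observations are independent draws from source $m$. We have $\lambda_m>0$ exactly when $E\{H_k(t)\mid u\}\ne0$ in that source.

**Proposition 5** *Let $\widehat E$ be the span produced by one within step of order $k$ and rank $L<p$, applied to all sources from the empty frame. If $\alpha>0$, then*

$$E\operatorname{dist}(\theta,\widehat E)^2\le\alpha^{-1}\{L^{-1}+A(p^k/S)^{1/4}\},$$

*where $A$ depends only on $k$.*

When $\alpha$ is bounded below and $S/p^k$ is large, the target can reach any fixed accuracy by searching a space whose dimension does not depend on $p$. The set $\mathcal I$ need not be identified.

## 4. Examples and Comparison with Parameter Averaging

Let $f_k(t)=c_ke^{t^2/2}(d/dt)^ke^{-t^2}$, with $c_k>0$ chosen so that $|f_k|\le1/2$. Integration by parts shows that its first nonzero Hermite coefficient has order $k$. Below, $s,s_1,s_2$ are uniform random signs drawn once per source, and a binary response takes the values $\pm1$.

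**Example 1 (no price).** In the additive partially linear model with a shared nonzero coefficient of fixed length and $z$ independent of $x$, we have $k(\{0\})=1$. Since $N_2^2\ge N_1$, Condition 3 follows from $N_1\gtrsim p$. The same holds whenever $k(T)=1$ for all $T$.

**Example 2 (the square-root law).** Let $y$ be binary with $E(y\mid t)=sf_k(t)$ and $k\ge2$. The law of $y$ does not reveal $s$, so the exponents at $\{0\}$ are $k$ and $\infty$. With equal sizes, the threshold is

$$\sqrt M\,n\asymp p^{k/2},\qquad\text{against}\qquad Mn\asymp p^{k/2}\ \text{ when all signs agree}.$$

By Condition 3(a), no population loses more than this factor $\sqrt M$ relative to $Mn\asymp p^{k(T)/2}$. For $k=2$, a single link has no gap between the statistical and computational thresholds, so heterogeneity alone creates one.

The same gap occurs in the Lipschitz regression $y=\cos\{2\pi G(|t|)+\varphi\}+\varepsilon$. Here $G$ is the distribution function of $|t|$, the phase $\varphi$ is uniform across sources, and $\varepsilon$ is Gaussian. The law of $y$ does not depend on $\varphi$, and averaging over $\varphi$ makes $y$ independent of $t$. The link is even and $E[t^2\sin\{2\pi G(|t|)\}]<0$. Hence the exponents are $2$ and $\infty$.

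**Example 3 (a change of regime).** For binary $y$ with $E(y\mid t)=sf_2(t)+f_3(t)$, the exponents are $2$ and $3$. The across mode is better when $n\ll\sqrt p$, and the within mode is better when $\sqrt p\ll n\le p$.

**Example 4 (heterogeneity that becomes visible).** Let $y$ be binary with $E(y\mid t)=s_1f_2(t_1)+s_2f_6(t_2)$. The within exponent is $2$ at $\{0\}$ and at the second axis, $1$ at oblique lines, and $6$ at the first axis. At the first axis, $Q_T$ reveals $s_1$.

If $s_1=s_2$, the pooled exponent there is $6$, and the threshold is $N_1\asymp p^3$. If the signs are independent, it is $\infty$, and the threshold is $N_2\asymp p^3$. In both populations, $y$ is independent of $x$ for an observation from a random source. The average link therefore does not determine the threshold, which is why (2) conditions on $Q_T$.

We now compare with averaging. Call a possibly randomized unit-vector estimate *equivariant* if an orthogonal transformation of all its covariates transforms its law in the same way.

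**Proposition 6** *Consider Example 2 with $k=2$, for the target as well as the sources, and write $\theta=\Theta$. Let $p\to\infty$, $M=o(\sqrt p)$ and $n_m\le p/4$ for $0\le m\le M$. Suppose that each data set independently reports an equivariant estimate $\widehat\theta_m$, computed from its own data and possibly its own link. Then the projection of $\theta$ on $\operatorname{span}(\widehat\theta_0,\dots,\widehat\theta_M)$ tends to zero in probability.*

Take $M\asymp p^{1/3}$ and $n_m=\lfloor p/4\rfloor$. Algorithm 1 has squared error $O_P(p^{-1/3})$, while no choice of weights gives an average correlated with $\theta$.

## 5. Concluding Remarks

In Gaussian index models, heterogeneous links leave the statistical threshold and the pooled rate intact. Their computational price is described by two exponents. Sample sizes add linearly for signals that survive pooling, and in squares for signals that cancel.

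Several questions remain. First, it would be valuable to derive the lower bound from a standard hardness assumption. Second, our arguments use a known Gaussian covariate law, and unknown or source-specific laws need new ideas. Third, Proposition 5 treats one spectral step, and a multi-step version with arbitrary uninformative sources is open. Last, our constants depend on $\mathcal P$ and are not explicit, and we have not studied numerical performance.

## Appendix A. Technical Details

The letters $A$ and $c$ denote positive constants that may change between lines. They never depend on $p$, the sample sizes or the threshold constant $C$.

### A.1 Standard Facts

For (F1)–(F4), see Janson (1997). The first inequality in (F5) is Proposition 10.1 of Halko et al. (2011). For the second, and for the symmetrization, contraction, Bernstein and Davis–Kahan inequalities, see Vershynin (2018).

**(F1)** If $h_\alpha$ are the orthonormal Hermite polynomials, then $\langle H_j(x),H_j(x^*)\rangle=\sum_{|\alpha|=j}h_\alpha(x)h_\alpha(x^*)$. For $x\sim N(0,I_d)$ and any random variable $\psi$, we have $\|E\{\psi H_j(x)\}\|_F^2\le E\psi^2$ and $E\|H_j(x)\|_F^2\le d^j$.

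**(F2)** For a frame $V$, we have $(V^\top)^{\otimes j}H_j(x)=H_j(V^\top x)$ and $E\{H_j(x)\mid V^\top x\}=V^{\otimes j}H_j(V^\top x)$.

**(F3)** If $g^1,\dots,g^k$ are independent standard Gaussian vectors and $x=k^{-1/2}\sum_lg^l$, then $E(g^1\otimes\cdots\otimes g^k\mid x)=(k!/k^k)^{1/2}H_k(x)$.

**(F4)** A Gaussian polynomial $f$ of degree at most $D$ satisfies $\|f\|_{L^a}\le(a-1)^{D/2}\|f\|_{L^2}$ for $a\ge2$.

**(F5)** For a standard Gaussian $d_1\times d_2$ matrix $G$ and fixed $X,Y$, we have $E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$ and $E\|G\|^4\le A(d_1+d_2)^2$.

Finally, $\kappa(w,w^*)=E_\omega\psi_\omega(w)\psi_\omega(w^*)$, where $\psi_\omega(w)=\sqrt2\cos(\xi^\top w+\vartheta)$. Here $\omega=(\xi,\vartheta)$, with $\xi$ standard Gaussian and $\vartheta$ independent and uniform on $[0,2\pi]$. By Fourier uniqueness, a finite signed measure that annihilates almost every $\psi_\omega$ is zero.

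### A.2 Concentration of the Spectral Statistic

**Lemma 7** *Let the units in (3) be independent, with $\tilde x_i\sim N(0,I_d)$, $d\le p$, and otherwise arbitrary laws. Suppose that $S\ge p^k$, and that either $k\ge2$ or all $\nu_a=1$. Then $E\|\widehat U-E\widehat U\|\le A(p^k/S)^{1/4}$, where $A$ depends only on $k$.*

**Proof** Put $\delta=(p^k/S)^{1/2}\le1$. By Jensen's inequality, it suffices to treat the kernel $\psi_\omega(w)\psi_\omega(w^*)$ for fixed $\omega$. Let $F_i=\psi_\omega(w_i)\phi(\tilde x_i)$. Then $\|EF_i\|_F\le\sqrt2$ by (F1).

For fixed matrices $D_i$, apply symmetrization, then contraction conditionally on the data, then (F3) with Jensen's inequality. With independent random signs $\epsilon_i$, this gives

$$E\Big\|\sum_i(F_i-EF_i)D_i\Big\|\le2\sqrt2\,E\Big\|\sum_i\epsilon_i\phi(\tilde x_i)D_i\Big\|\le A\,E\Big\|\sum_ig_i^1\tau_i^\top D_i\Big\|. \tag{8}$$

Here $\tau_i=g_i^2\otimes\cdots\otimes g_i^k$, with $\tau_i=1$ if $k=1$. The signs have been absorbed into $g_i^1$, and $E\tau_i\tau_i^\top=I$.

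Write the sums of $F_i$ over $I_a$ and $I_a^*$ as $\bar X_a+X_a$ and $\bar Y_a+Y_a$, where the bars denote means. Then

$$S(\widehat U-E\widehat U)=\sum_aX_a\bar Y_a^\top+\sum_a\bar X_aY_a^\top+\sum_aX_aY_a^\top.$$

By (8) and a Frobenius bound, each of the first two sums has expected norm at most $A(p\sum_a\nu_a^3)^{1/2}$. For $k\ge2$, this is at most $AS\delta^{1/2}$, because $\sum_a\nu_a^3\le S^{3/2}$. For $k=1$, it equals $AS\delta$.

For the third sum, apply (8) to each half in turn. Its expected norm is at most $AE\|G^\top WG^*\|$. Here $G,G^*$ are independent Gaussian matrices with $d$ columns, and $W$ is independent of them and block diagonal, with blocks $W_a=(\tau_i^\top\tau_j)_{i\in I_a,j\in I_a^*}$. Two applications of (F5) give

$$E\|G^\top WG^*\|\le2\sqrt p\,E\|W\|_F+pE\|W\|.$$

Since $E\|W\|_F^2\le Sp^{k-1}$, the first term is at most $2S\delta$. It remains to show that $pE\|W\|\le AS\delta$.

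If $k=1$, then $W=I$ and the claim is immediate.

If $k=2$, condition on the $\nu_a\times d$ matrix $\Xi$ with rows $\tau_j^\top$. Then $W_a$ has the law of $G_a(\Xi\Xi^\top)^{1/2}$, where $G_a$ is a $\nu_a\times\nu_a$ Gaussian matrix. Hence $E\|W\|^4\le A\sum_a\nu_a^2(\nu_a+p)^2\le AS^2$, which proves the claim.

If $k\ge3$, put $P=p^{k-1}$ and expand $E\operatorname{tr}(W_aW_a^\top)^3$ over closed walks of length six. By isotropy, a walk on six distinct units contributes $d^{k-1}\le P$, and a walk on five contributes $E|\tau|^4\le AP^2$. By Hölder's inequality, any other walk contributes at most $AP^3$. Therefore

$$E\|W\|^6\le A\sum_a(\nu_a^6P+\nu_a^5P^2+\nu_a^4P^3)\le A(S^3P+S^2P^3).$$

It follows that $E(p\|W\|/S)^6\le A(p^{k+5}/S^3+p^{3k+3}/S^4)\le A(\delta^6+\delta^8)$. This completes the proof. ∎

### A.3 Selection and Refinement

In Step 1, each batch receives at least a fraction $1/(r+2)$ of $\sum_mn_m$, less the largest term. The same holds for $\sum_mn_m^2$. Under Condition 2 with $C$ large, every batch therefore has

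$$\sum n_m\ge cN_1,\qquad\sum n_m^2\ge cN_2^2. \tag{9}$$

**Lemma 8** *Under Condition 1 there is $\delta_0=\delta_0(\mathcal P)>0$ with the following property. Let $\mathcal V$ be a fixed set of at most $e^{A_0p}$ frames, one of which satisfies $\|VV^\top-\Theta\Theta^\top\|\le\delta_0$. If Condition 2 holds with $C$ large in terms of $(\mathcal P,A_0,\eta)$, then Steps 3 and 4 give (5) with probability at least $1-\eta/2$.*

**Proof** Define

$$e_{Q,\omega}=E_Q[x\,\psi_\omega(V^\top x,u)-\nabla_x\psi_\omega(V^\top x,u)].$$

Then $E\{Z(V)\mid Q\}=E_\omega e_{Q,\omega}e_{Q,\omega}^\top V$. For a unit vector $v$ orthogonal to $\Theta$, the variable $v^\top x$ is independent of $u$ and the remaining coordinates of $x$. Gaussian integration by parts gives $v^\top e_{Q,\omega}=0$. Hence, for every $V$ and $Q$,

$$(I-\Theta\Theta^\top)E\{Z(V)\mid Q\}=0. \tag{10}$$

The form of $\psi_\omega$ also gives

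$$\begin{aligned}
\|Z(V)\|_F&\le A(1+|x|)(1+|V^\top x^*|),\\
\|V^\top Z(V)\|_F&\le A(1+|V^\top x|)(1+|V^\top x^*|).
\end{aligned} \tag{11}$$

Put $R=\Theta^\top V$. Jointly with $(t,u)$, the vector $V^\top x$ has the law of $R^\top t+(I-R^\top R)^{1/2}g$, with $g\sim N(0,I_r)$ independent. Thus $J_Q(R)=V^\top E\{Z(V)\mid Q\}$ depends only on $Q$ and $R$. It is positive semidefinite, uniformly bounded and continuous in $R$. Let $J=E_QJ_Q$.

We claim that $J(I)$ is positive definite. Otherwise there is a unit vector $a\in\mathbb R^r$ such that, for almost every $Q$ and all $(\xi_1,\xi_2)$,

$$E_Q\big[(a^\top t-\mathrm i\,a^\top\xi_1)e^{\mathrm i\xi_1^\top t+\mathrm i\xi_2^\top u}\big]=0.$$

The characteristic function $\chi$ of $Q$ then satisfies $a^\top\nabla_{\xi_1}\chi=-(a^\top\xi_1)\chi$. So $\chi(\xi_1+sa,\xi_2)=e^{-s^2/2}\chi(\xi_1,\xi_2)$ for $\xi_1\perp a$. This makes $a^\top t$ independent of $(t_{a^\perp},u)$, so $k(a^\perp)=\infty$, a contradiction.

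Let $\lambda>0$ be the smallest eigenvalue of $J(I)$. For orthogonal $R$, rotation invariance of $\kappa$ gives $J(R)=R^\top J(I)R$. By continuity, we can choose $\delta_0$ so that $J(R)\succeq(3\lambda/4)I$ whenever $\|VV^\top-\Theta\Theta^\top\|\le\delta_0$.

Given the links, $V^\top\widehat Z(V)$ has mean $\sum_m\pi_mJ_{Q_m}(R)$, for deterministic probability weights with $\max_m\pi_m\le A/C$. As $C\to\infty$, this mean converges to $J(R)$ in probability, uniformly over $\|R\|\le1$. Indeed, the expected modulus of continuity of $J_Q$ tends to zero by dominated convergence, and Chebyshev's inequality applies on a finite grid.

Given the links, each batch contains at least $cN_1$ independent pairs. By (11) and Bernstein's inequality, $V^\top\widehat Z(V)$ is within $\lambda/16$ of its conditional mean for all $V\in\mathcal V$, except with probability $Ae^{A_0p-cN_1}$.

For large $C$, with probability at least $1-\eta/4$, both final batches therefore satisfy $\|V^\top\widehat Z(V)-J(R)\|\le\lambda/8$ for all $V\in\mathcal V$. The selected frame then has $J(R)\succeq(\lambda/2)I$. In Step 4, the smallest singular value of $\widehat Z(V)$ is at least $\lambda/4$, and so

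$$\|\widehat\Theta\widehat\Theta^\top-\Theta\Theta^\top\|_F^2\le32\lambda^{-2}\|(I-\Theta\Theta^\top)\widehat Z(V)\|_F^2.$$

The selected frame is independent of the last batch. By (10) and (11), the squared norm on the right has expectation at most $Ap/N_1$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

**Proof** The size of $\mathcal V$ is bounded in terms of $r$ and $K$, and $\mathcal V$ is independent of the last two batches. By Lemma 8, it suffices to find one sequence of steps that ends within $\delta_0$ of the index space with probability at least $1-\eta/2$.

*The mean of a step.* Fix $V$. For a unit from a source with link $Q$, let $\mu_{Q,\omega}=E_Q\{\psi_\omega(w)\phi(\tilde x)\}$, so that $\|\mu_{Q,\omega}\|_F\le\sqrt2$. Define

$$\Gamma(V)=\begin{cases}E_\omega E_Q(\mu_{Q,\omega}\mu_{Q,\omega}^\top)&\text{in the within mode},\\ E_\omega(E_Q\mu_{Q,\omega})(E_Q\mu_{Q,\omega})^\top&\text{in the across mode},\end{cases}$$

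where $E_Q$ now averages over $Q\sim\mathcal P$. Given the links, the mean of $\widehat U$ is the same expression with $E_Q$ replaced by a weighted average over the batch. By (9), the weights are at most $A/C$, provided that $n_m\ge2\ell$ in the across mode. A variance bound in Frobenius norm and Lemma 7 give, for $S\ge p^k$,

$$E\|\widehat U-\Gamma(V)\|\le AC^{-1/2}+A(p^k/S)^{1/4}. \tag{12}$$

*Progress at an exact subspace.* Suppose that $V$ spans $\Theta T$. By (F2), $\Gamma(V)=\Theta\Gamma_0\Theta^\top$, where $\Gamma_0$ is a positive semidefinite $r\times r$ matrix with range in $T^\perp$. It does not depend on $p$ or $\Theta$.

In the within mode with $k=k(T)$, definition (2) and Fourier uniqueness give $\Gamma_0\ne0$.

Now take $k=\bar k(T)<\infty$. Let $w_1=w$, and let $w_2,w_3,\dots$ come from further draws from the same link. These further draws determine $Q_T$ almost surely, and given $Q_T$ they are independent of $(t,u)$. Hence

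$$E\{H_k(t_\perp)\mid w_1,w_2,\dots\}=E\{H_k(t_\perp)\mid w,Q_T\}\ne0.$$

By martingale convergence, $E\{H_k(t_\perp)\mid w_1,\dots,w_\ell\}\ne0$ for some finite $\ell=\ell(T)$. With this block length, $\Gamma_0\ne0$ in the across mode as well.

Each mode thus leads from $T$ to the strictly larger subspace $T\oplus\operatorname{range}(\Gamma_0)$. Starting at $\{0\}$, we obtain a tree of depth at most $r$, with at most two children per node, that depends only on $\mathcal P$. Let $K_0$ bound all its orders and block lengths.

*Continuity.* The frames $V$ and $\Theta$ lie in a subspace of dimension $2r$. The part of each covariate orthogonal to this subspace is independent of everything else. By (F2), $\Gamma(V)$ is an isometric copy of the same matrix computed with $p=2r$. In that dimension, $\mu_{Q,\omega}$ is the matrix form of $(I-VV^\top)^{\otimes k}E_Q\{\psi_\omega(w)H_k(x)\}$, which is bounded and continuous in $V$. Hence $\Gamma(V)$ has a modulus of continuity that does not depend on $p$. By rotation invariance of $\kappa$, it depends on $V$ only through $VV^\top$.

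*Induction.* At a node $T$, use the within mode if $k(T)=1$ or Condition 3(a) holds. Otherwise use the across mode, for which Condition 3(b) holds. Take the rank of the step to be that of $\Gamma_0$. By (9), $S$ is at least $cN_1$ for a within step of order one, $cN_2^2$ for other within steps, and $cN_1^2$ for an across step. In every case, (12) is at most $AC^{-1/4}$.

Consider an edge $T\to T'$ and a tolerance $\delta'>0$. By continuity and the Davis–Kahan inequality, there is $\delta>0$, independent of $p$, with the following property. If $VV^\top$ is within $\delta$ of the projection on $\Theta T$ and $\|\widehat U-\Gamma(V)\|\le\delta$, then the updated projection is within $\delta'$ of that on $\Theta T'$.

Choose these tolerances backwards through the finite tree, starting from $\delta_0$. Each step uses a fresh batch, so (12) applies conditionally on the current frame. For large $C$, Markov's inequality shows that all steps succeed with probability at least $1-\eta/2$. This completes the proof. ∎

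### A.5 Proof of Theorem 2

**Proof** The net has at most $(3K\sqrt r)^{pr}$ elements, and one of them satisfies $\|VV^\top-\Theta\Theta^\top\|\le2/K$. Part (i) follows from Lemma 8 when $K\ge2/\delta_0$.

For (ii), let $\Pi$ be the projection on the span of the $N$ covariate vectors. It is independent of $\Theta$, so $E\|\Pi\Theta\|_F^2=rN/p$. Given the data and $\Pi\Theta$, the law of $(I-\Pi)\Theta$ is invariant under orthogonal maps of the range of $I-\Pi$. Hence

$$E(\Theta\Theta^\top\mid\text{data},\Pi\Theta)\preceq\Pi\Theta\Theta^\top\Pi+\frac r{p-N}(I-\Pi).$$

Take the trace against $\widehat\Theta\widehat\Theta^\top$ and then the expectation. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

The proof compares the norm of a polynomial under the model with its norm under pure noise. Carpentier et al. (2025) use near-orthonormality under the model in a related way. Here the comparison follows from hypercontractivity.

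**Proof of Theorem 3** By enlarging $A$, we may assume that $D^2/B$ is small in terms of $r$. In particular, $p\ge2r$. Write $k=k(T)$ and $\bar k=\bar k(T)$.

Let $\Theta_\perp$ be the restriction of $\Theta$ to $T^\perp$. Let $X$ collect the projections of all training covariates on $(\Theta T)^\perp$. Let $\mathcal F$ be generated by the variables $w=(t_T,u)$ of all training observations and by the laws $(Q_m)_T$. A statistic of degree $D$ is a polynomial in $X$ whose coefficients depend on $\mathcal F$ and $x_{\rm new}$.

Given $\mathcal F$, the frame $\Theta_\perp$ is still uniform and independent of the links. The source links are conditionally independent, and each is distributed as $Q$ given its marginal $Q_T$. Define

$$c_\alpha=E\{h_\alpha(X)\mid\mathcal F\},\qquad L_j=\sum_{|\alpha|=j}c_\alpha^2.$$

*Step 1: the size of $L_j$.* Let $(\Theta_\perp^*,Q_1^*,\dots,Q_M^*)$ be a conditionally independent copy of the frame and links given $\mathcal F$, and put $Q_0^*=Q_0$. Let $R=\Theta_\perp^\top\Theta_\perp^*$ and $\rho=r\|R\|$. Each entry of $R$ is distributed as a coordinate of a uniform unit vector in dimension at least $p/2$. Therefore

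$$E\rho^j\le(Aj/p)^{j/2},\qquad j\ge1. \tag{13}$$

Let $\zeta_j^Q(w)=E\{H_j(t_\perp)\mid w,Q\}$. Given $\mathcal F$, the frame and the links, the observations are independent. By (F2), their conditional Hermite tensors are $\Theta_\perp^{\otimes j}\zeta_j^Q(w)$.

Multiply the conditional means of $h_\alpha(X)$ under the two copies and sum over $|\alpha|=j$. Let $\Lambda_j(R)$ be the expectation of this sum over $\mathcal F$ and both sets of links, so that $EL_j=E\Lambda_j(R)$. Given $(Q_m,Q_m^*)$, the variables $w$ in data set $m$ are i.i.d. with law $(Q_m)_T$. By (F1), as formal power series,

$$\sum_{j\ge0}\Lambda_j(R)z^j=\prod_{m=0}^ME\Big(1+\sum_{j\ge1}\beta_{m,j}z^j\Big)^{n_m},\qquad \beta_{m,j}=\int\langle\zeta_j^{Q_m},R^{\otimes j}\zeta_j^{Q_m^*}\rangle\,d(Q_m)_T.$$

By Cauchy–Schwarz and (F1), $|\beta_{m,j}|\le\rho^j$. For a source, $\beta_{m,j}=0$ when $j<k$. Also $E\beta_{m,j}=0$ when $j<\bar k$, because the two links are independent given their common marginal.

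Put $v=\rho z$ and separate the linear term of the binomial expansion. The coefficients of the $m$th source factor are bounded in absolute value by those of

$$1+n_m\sum_{j\ge\bar k}v^j+\sum_{l\ge2}\frac1{l!}\Big(n_m\sum_{j\ge k}v^j\Big)^l.$$

At $v=b\le1/2$, this is at most $\exp(2n_mb^{\bar k}+16n_m^2b^{2k})$, since $n_mb^k\le1$. The target factor is dominated by a series whose value at $b$ is at most $\exp(2n_0b^{k_0})$. By (6), the product of these values is at most $e^{20}$. The dominating series has nonnegative coefficients, so

$$|\Lambda_j(R)|\le e^{20}(\rho/b)^j,\qquad EL_j\le e^{20}(Aj/B)^{j/2}. \tag{14}$$

*Step 2: comparison of norms.* Let $E_0$ denote expectation over a standard Gaussian $X$, with $\mathcal F$ held fixed. For a polynomial $f$ of degree at most $D$, the Hermite expansion of $f^2$ gives

$$E(f^2\mid\mathcal F)=E_0f^2+\sum_{j=1}^{2D}E_0(q_jf^2),\qquad q_j=\sum_{|\alpha|=j}c_\alpha h_\alpha.$$

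Take $a=1+2D/j\ge2$. By Hölder's inequality and (F4),

$$|E_0(q_jf^2)|\le\|q_j\|_{L^a}\|f\|_{L^{2a/(a-1)}}^2\le(2D/j)^{j/2}L_j^{1/2}(1+j/D)^DE_0f^2.$$

Thus $E(f^2\mid\mathcal F)\ge(1-\Delta)E_0f^2$, where $\Delta=\sum_{j=1}^{2D}(2e^2D/j)^{j/2}L_j^{1/2}$. By (14),

$$E\Delta\le e^{10}\sum_{j\ge1}(AD^2/B)^{j/4}\le A(D^2/B)^{1/4}. \tag{15}$$

Integrating over $x_{\rm new}$, or summing over matrix entries, extends the comparison to Hilbert-valued polynomials.

*Step 3: the risk.* For prediction, subtract the known function $E\{f_0(t)\mid t_T\}$ from both $F$ and the truth. The remaining truth is an element $g_\Theta$ of $L^2\{N(0,I_p)\}$, with squared norm $\sigma^2=E\operatorname{var}\{f_0(t)\mid t_T\}$. Its Hermite expansion in $t_\perp$ has no constant term, so

$$|\langle g_\Theta,g_{\Theta^*}\rangle|\le\|R\|\sigma^2\le\rho\sigma^2.$$

For matrix estimation, take $g_\Theta=\Theta_\perp\Theta_\perp^\top$ and $\sigma^2=r-\dim T$. The same inequality holds, because the inner product is $\|R\|_F^2$.

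Let $\Upsilon^2=\sum_{|\alpha|\le D}\|E\{g_\Theta h_\alpha(X)\mid\mathcal F\}\|^2$, with the Hilbert norm in each case. By (13) and (14),

$$E\Upsilon^2=\sum_{j=0}^DE\{\langle g_\Theta,g_{\Theta^*}\rangle\Lambda_j(R)\}\le e^{20}\sigma^2b\sum_{j=1}^{D+1}(Aj/B)^{j/2}\le A\sigma^2B^{-1/2}.$$

Expanding $F$ in the $h_\alpha$ gives $E(\langle F,g_\Theta\rangle\mid\mathcal F)\le\Upsilon(E_0\|F\|^2)^{1/2}$. We may assume that $F$ has finite risk. On the event $\Delta\le1/2$, Step 2 then yields

$$E(\|F-g_\Theta\|^2\mid\mathcal F)\ge\sigma^2-2\Upsilon(E_0\|F\|^2)^{1/2}+\tfrac12E_0\|F\|^2\ge\sigma^2-2\Upsilon^2.$$

The risk is therefore at least $\sigma^2(1-2E\Delta)-2E\Upsilon^2$. Together with (15), this completes the proof. ∎

**Proof of Corollary 4** Let $\epsilon$ be the largest of the three ratios, and let $k_+$ be the largest finite exponent among $k(T),\bar k(T),k_0$. For large $p$, (6) holds with $B=\min(p/4,\epsilon^{-2/k_+})$. Any $D=o(B^{1/2})$ then gives $\gamma\to1$. ∎

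### A.7 Proofs of Propositions 5 and 6

**Proof of Proposition 5** The matrix $\Gamma=E\widehat U$ is a weighted average of the positive semidefinite matrices $E_\omega\mu_{m,\omega}\mu_{m,\omega}^\top$. By (F1), each has trace at most one. By (F2), it equals $\lambda_m\theta\theta^\top$ for $m\in\mathcal I$. Hence $\Gamma\succeq\alpha\theta\theta^\top$, and the $(L+1)$th eigenvalue of $\Gamma$ is at most $1/L$.

If $\theta\notin\widehat E$, let $v$ be the normalized projection of $\theta$ on $\widehat E^\perp$. By Weyl's inequality,

$$\alpha\operatorname{dist}(\theta,\widehat E)^2\le v^\top\Gamma v\le L^{-1}+2\|\widehat U-\Gamma\|.$$

Lemma 7 gives the result when $S\ge p^k$. Otherwise the bound is trivial, since $\alpha\le1$. ∎

**Proof of Proposition 6** Condition on the signs. Let $E_0$ refer to Gaussian covariates with independent uniform labels. The likelihood ratio of data set $m$ is $\mathcal L_\theta=\prod_i\{1+s_my_if_2(\theta^\top x_i)\}$. With $\varrho=\theta^\top\theta^*$, the Hermite expansion of $f_2$ gives $E_0\mathcal L_\theta\mathcal L_{\theta^*}\le(1+\varrho^2)^{n_m}$.

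By equivariance, the law of $a_m=\widehat\theta_m^\top\theta$ does not depend on $\theta$. We may therefore average over independent uniform $\theta,\theta^*$. By Cauchy–Schwarz,

$$Ea_m^2=E_0\langle\widehat\theta_m\widehat\theta_m^\top,E_\theta(\theta\theta^\top\mathcal L_\theta)\rangle\le\{E\varrho^2(1+\varrho^2)^{n_m}\}^{1/2}\le Ap^{-1/2}.$$

The last step uses $n_m\le p/4$ and the bound $A\sqrt p\,e^{-(p-3)\varrho^2/2}$ on the density of $\varrho$. Thus $\sum_ma_m^2\to0$ in probability.

By equivariance again, $\widehat\theta_m=a_m\theta+(1-a_m^2)^{1/2}v_m$, where the $v_m$ are independent uniform unit vectors in $\theta^\perp$. Since $E\sum_{m\ne l}(v_m^\top v_l)^2\le(M+1)^2/(p-1)\to0$, the Gram matrix of the $\widehat\theta_m$ is within $o_P(1)$ of the identity in Frobenius norm. The squared length of the projection of $\theta$ on their span is therefore at most $\{1+o_P(1)\}\sum_ma_m^2$. This completes the proof. ∎
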